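\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage{amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\gt}{\bm x_{\rm gt}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ss}{\mathcal S}
\newcommand{\F}{\mathcal F}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bh}{{\bm h}}
\newcommand{\br}{{\bm r}}
\newcommand{\bs}{{\bm s}}
\newcommand{\be}{{\bm e}}
\newcommand{\bd}{{\bm d}}
\newcommand{\bg}{{\bm g}}
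\newcommand{\bone}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{argmin}

\title{Limit sets and dimension-free estimates\\ for the iterated graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen the convergence theorems of Aleotti, Bianchi, Bo\ss mann, Donatelli and Maurino for iterated graph Laplacian regularization with an $\ell^q$ penalty, $1\le q\le2$, under their hypotheses of solvability and joint coercivity. For the \emph{standard} scheme, at fixed discretization and with vanishing parameters, we replace their limit set by a subset, the attractor of the graph update. For $q>1$ this is exactly the set of limits that occur as the initial image and the parameters vary. Parameter and noise level need not be coupled, and the discrepancy principle is covered. With their a priori rule, or with the discrepancy principle and geometric parameters, convergence is uniform in the number of pixels for cell averages of a square integrable image. For the \emph{error-equation} and \emph{mixed} schemes we remove the assumption of bounded iterates. At fixed discretization, for $q>1$ and convergent initial data, we obtain a single limit. For summable parameters we prove dimension-free residual and growth bounds. Examples with $q=2$ show that the standard scheme can cycle and that the error-equation iterates need not be bounded uniformly in the discretization.
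\end{abstract}

\section{Introduction}

Consider the recovery of an image $\gt$ with $N$ pixels from the linear model
\begin{equation}\tag{ME}
K\bx=\by^\delta,\qquad \norm{\by^\delta-\by}_Y\le\delta,\qquad \by=K\gt ,
\end{equation}
where $K$ maps the image space $X$ into a real Hilbert space $Y$ and may have a kernel. The method graphLa\texttt{+}$\Psi$ of \cite{data} takes a preliminary reconstruction $\bz$, forms a graph Laplacian $\Delta_\bz$ from its gray values, and returns an element of
\begin{equation}\label{eq:T}
T_{\alpha,\bz}(\by^\delta)\coloneqq\argmin_{\bx\in X}\Bigl\{\frac12\norm{K\bx-\by^\delta}_Y^2+\frac\alpha q\norm{\Delta_\bz\bx}_q^q\Bigr\},\qquad 1\le q\le2 .
\end{equation}

Aleotti, Bianchi, Bo\ss mann, Donatelli and Maurino \cite{source} analyze three ways of repeating this step. The \emph{standard scheme}, which goes back to \cite{impedance}, takes each output as the next $\bz$. Their main convergence result \cite[Theorem~5.2]{source} assumes nonincreasing parameters $\alpha_n\to0$ and a stopping index with
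\begin{equation}\label{eq:apriori}
\alpha_{n(\delta)}\to0,\qquad \delta^2/\alpha_{n(\delta)}\to0\qquad(\delta\downarrow0).
\end{equation}
It shows that the stopped iterates approach the set $\Ss_{\rm gm}$ of solutions that minimize the penalty of the graph of \emph{some} solution. The bounds on the iterates are independent of $N$, but convergence is obtained by compactness, one $N$ at a time. The \emph{error-equation scheme} applies \eqref{eq:T} to the residual, and the \emph{mixed scheme} runs one scheme after the other. For these, \cite[Theorems~6.2 and~6.3]{source} show that the distance to the solution set tends to zero, provided that the iterate before the last is bounded independently of $\delta$ and $N$.

We keep the schemes and the two hypotheses of \cite{source} and prove the following.
\begin{enumerate}[(1),leftmargin=*]
\item \emph{The limit set of the standard scheme} (Theorem~\ref{thm:limit}). For fixed $N$ and $\alpha_n\to0$, the iterates approach a set $\Ss_\infty\subseteq\Ss_{\rm gm}$ whenever $n\to\infty$ and $\delta\to0$, and also under the discrepancy principle. For $q>1$, no smaller closed set works uniformly over initial images and admissible parameters. The set $\Ss_\infty$ can be a point while $\Ss_{\rm gm}$ is a segment, but the stopped iterates can also fail to converge (Proposition~\ref{prop:four}).
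\item \emph{Uniformity in $N$} (Theorem~\ref{thm:uniform}). Stop by \eqref{eq:apriori}, or by the discrepancy principle with parameters that decay at most geometrically. If the ground truths are cell averages of one $L^2$ function, the convergence is uniform in $N$. Proposition~\ref{prop:rates} gives a single limit and dimension-free rates for $q=1$ when edges are few, and for $q=2$ when contrast is low.
\item \emph{No assumption on the error-equation and mixed iterates} (Theorems~\ref{thm:error} and~\ref{thm:free}, Corollary~\ref{cor:mixed}). Fix $N$ and let $\inf_n\alpha_n=0$. Bounded initial images suffice for convergence to the solution set. For $q>1$ and convergent initial data the limit is a single solution. For $q=2$ the discrepancy principle gives an error of the order of $\delta$ plus the perturbation of the initial data. For summable parameters and bounded initial images, the residual falls to the noise level at a rate independent of $N$, and until then the error is bounded by a power of the inverse residual.
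\item \emph{The removed assumption can be false} (Theorem~\ref{thm:blowup}). For $q=2$, minimal edge weight below $1/3$, and geometric parameters of small ratio, we construct operators that satisfy both hypotheses and for which such polynomial growth occurs.
\end{enumerate}

The discrepancy principle has been justified for a different graph method, of Landweber type, in \cite{bajpai}; see \cite{bajpai2} for rules that do not use $\delta$. Fixed points of solution-driven regularizers are studied for fixed data in \cite{lenzen,pourya}. Proposition~\ref{prop:four} shows that fixed points do not describe the vanishing-noise limits here. For $q=2$ the error-equation scheme is a proximal point method with a degenerate variable metric. Hilbert space results for variable metrics, such as \cite{combettes}, require a summable increase of the metrics, which the graph construction does not impose.

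Some of our tools are borrowed. The use of backward orbits in Theorem~\ref{thm:limit} comes from the theory of asymptotic pseudotrajectories \cite{benaim}. The finite-length estimate in the proof of Theorem~\ref{thm:error} is an explicit instance of the \L ojasiewicz argument, known for variable metrics \cite{frankel}. In Theorem~\ref{thm:free} we balance a growing norm against a power of the residual, as in the analysis of greedy algorithms \cite{devore,konyagin}.

Sections~\ref{sec:graph}--\ref{sec:schemes} contain the graph estimates, the analysis of one step, and the schemes. Section~\ref{sec:standard} treats the standard scheme and Section~\ref{sec:error} the other two. The examples are in Section~\ref{sec:examples}.

\section{Graph setting and graph estimates}\label{sec:graph}

The setting is that of \cite{source}. Let $P\subset\Z^2$ be a rectangle of $N$ pixels and $X=\R^P$, with
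\[
\norm{\bu}_q^q=\frac1N\sum_{i\in P}|\bu(i)|^q,\qquad \ip\bu\bv=\frac1N\sum_{i\in P}\bu(i)\bv(i).
\]
Then $\norm\bu_q\le\norm\bu_2$ for $q\in[1,2]$. We write $\dist_2$ for distance in $\norm\cdot_2$ and $\bone$ for the constant image. Fix an integer $R\ge1$ and $\sigma,B_{\rm c}>0$, all independent of $N$. Write $j\sim i$ if the Manhattan distance between the two pixels lies in $[1,R]$. A pixel has at most $d_R\coloneqq2R(R+1)$ neighbors, and we put $D\coloneqq2d_R$.

\begin{definition}[Graph Laplacian]
Let $g(t)=\exp(-\min\{|t|,B_{\rm c}\}^2/\sigma^2)$. For a reference image $\bz\in X$,
\[
(\Delta_\bz\bu)(i)\coloneqq\sum_{j\sim i}g\bigl(\bz(i)-\bz(j)\bigr)\bigl(\bu(i)-\bu(j)\bigr).
\]
\end{definition}

The operator $\Delta_\bz$ is self-adjoint, and its weights lie in $[\omega_*,1]$, where $\omega_*\coloneqq g(B_{\rm c})>0$. Set $\osc(\bu)\coloneqq\max_{i\sim j}|\bu(i)-\bu(j)|$.

\begin{lemma}\label{lem:graph}
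For all $\bu,\bz,\bz'\in X$ and $q\in[1,2]$,
\[
\norm{\Delta_\bz\bu}_q\le D\norm\bu_q,\qquad
\norm{(\Delta_\bz^2-\Delta_{\bz'}^2)\bu}_2\le\frac{2D^2}{\sigma}\osc(\bu)\norm{\bz-\bz'}_2 .
\]
\end{lemma}

\begin{proof}
The first bound is \cite[Lemma~1]{source}. Put $\bv=|\bz-\bz'|$. Since $g$ is $\sigma^{-1}$-Lipschitz,
\[
|((\Delta_\bz-\Delta_{\bz'})\bu)(i)|\le\sigma^{-1}\osc(\bu)\sum_{j\sim i}(\bv(i)+\bv(j)).
\]
The matrix acting on $\bv$ has row and column sums at most $D$, so $\norm{(\Delta_\bz-\Delta_{\bz'})\bu}_2\le D\sigma^{-1}\osc(\bu)\norm\bv_2$. Now write $\Delta_\bz^2-\Delta_{\bz'}^2=\Delta_\bz(\Delta_\bz-\Delta_{\bz'})+(\Delta_\bz-\Delta_{\bz'})\Delta_{\bz'}$ and use $\osc(\Delta_{\bz'}\bu)\le D\osc(\bu)$.
\end{proof}

\section{Single iteration step}\label{sec:step}

We consider a family of problems, at most one for each $N$, and suppress the index $N$. The hypotheses of \cite{source} are the following.

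\begin{hypothesis}[Existence of solutions]\label{H1}
$K\gt=\by$ and $\norm\gt_2\le M_{\rm gt}$, with $M_{\rm gt}$ independent of $N$.
\end{hypothesis}

\begin{hypothesis}[Uniform joint coercivity]\label{H2}
There are $M_K$ and $C_J$, independent of $N$, such that for all $\bu,\bz\in X$,
\[
\norm{K\bu}_Y\le M_K\norm\bu_2,\qquad \norm\bu_2\le C_J\bigl(\norm{K\bu}_Y+\norm{\Delta_\bz\bu}_q\bigr).
\]
\end{hypothesis}

Both are assumed throughout Sections~\ref{sec:step}--\ref{sec:error}. By \cite[Proposition~1]{source}, $T_{\alpha,\bz}(\br)$ is nonempty, and it is a single point for $q>1$. We also use \emph{one-step stability} \cite[Corollary~2]{source}: for fixed $N$ and $\alpha$, if $\br_j\to\br$, $\bz_j\to\bz$ and $\bu_j\in T_{\alpha,\bz_j}(\br_j)$, then $(\bu_j)$ is bounded and its cluster points lie in $T_{\alpha,\bz}(\br)$.

\begin{definition}[Graph update and attractor]
Let $\Ss=\{\bx:K\bx=\by\}$. For $\bz\in X$ put $\F(\bz)\coloneqq\argmin_{\bs\in\Ss}\norm{\Delta_\bz\bs}_q$, and define
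\[
\Ss_0\coloneqq\Ss,\qquad \Ss_{k+1}\coloneqq\bigcup_{\bz\in\Ss_k}\F(\bz),\qquad \Ss_\infty\coloneqq\bigcap_{k\ge0}\Ss_k .
\]
\end{definition}

The sets $\Ss_k$ decrease, and $\Ss_1$ is the set $\Ss_{\rm gm}$ of \cite{source}. Each $\F(\bz)$ is nonempty \cite[Remark~1]{source}. For $q>1$ it is a single point, by strict convexity and joint coercivity. We measure the roughness of the ground truth by
\[
\varepsilon_N\coloneqq\sup_{\bz\in X}\norm{\Delta_\bz\gt}_q\le\min\{DM_{\rm gt},\,d_R\osc(\gt)\}.
\]
Joint coercivity gives
\begin{equation}\label{eq:Fball}
\norm{\bu-\gt}_2\le2C_J\varepsilon_N\qquad\text{for all }\bz\in X,\ \bu\in\F(\bz).
\end{equation}

Some arguments take place at fixed $N$. There $K^\dagger$ is the pseudo-inverse and $Q=KK^\dagger$ is the orthogonal projection onto the range of $K$. Since $K\bone\ne0$, the space $X_0=\{\bu:\ip{K\bu}{K\bone}_Y=0\}$ is a complement of the constants. There is $C_P$ such that
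\begin{equation}\label{eq:poincare}
\norm\bu_2\le C_P\norm{\Delta_\bz\bu}_q\qquad(\bu\in X_0,\ \bz\in X).
\end{equation}
Indeed, the graph is connected, so for any edge weights in $[\omega_*,1]$ the Laplacian annihilates only constants. The set of such weights and the unit sphere of $X_0$ are compact, which gives \eqref{eq:poincare}. Put $\chi=D\norm{K^\dagger}$ and $L=C_P\chi$. The constants $C_P,\chi,L$ may depend on $N$.

\begin{lemma}\label{lem:opt}
Let $\bh\in T_{\alpha,\bz}(\br)$, $\br^+=\br-K\bh$, $p=\norm{\Delta_\bz\bh}_q$ and $\nu=\alpha p^{q-1}$, with $0^0=1$. For every $\bu\in X$,
\begin{gather}
|\ip{\br^+}{K\bu}_Y|\le\nu\norm{\Delta_\bz\bu}_q,\qquad \ip{\br^+}{K\bh}_Y=\nu p,\label{eq:opt}\\
\norm\br_Y^2=\norm{\br^+}_Y^2+\norm{K\bh}_Y^2+2\nu p.\label{eq:energy}
\end{gather}
In particular $\br^+\perp K\bone$. Moreover,
\begin{equation}\label{eq:fixedN}
\norm{Q\br^+}_Y\le\alpha\chi^q\norm{Q\br}_Y^{q-1},\qquad \norm\bh_2\le C_J(1+\chi)\norm\br_Y,
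\end{equation}
and
\begin{equation}\label{eq:length}
\norm\bh_2\le L\bigl(\norm{Q\br}_Y-\norm{Q\br^+}_Y\bigr)\qquad\text{if }\br\perp K\bone .
\end{equation}
\end{lemma}

\begin{proof}
Compare $\bh$ with $\bh\pm t\bu$, using $\norm{\Delta_\bz(\bh\pm t\bu)}_q\le p+t\norm{\Delta_\bz\bu}_q$, and with $(1\pm t)\bh$. Letting $t\downarrow0$ gives \eqref{eq:opt}. Expanding $\norm{\br^++K\bh}_Y^2$ gives \eqref{eq:energy}, and hence $\norm{Q\br^+}_Y\le\norm{Q\br}_Y$.

The choice $\bu=K^\dagger\br^+$ in \eqref{eq:opt} yields $\norm{Q\br^+}_Y\le\chi\nu$. Therefore
\[
\nu p=\ip{Q\br^+}{Q\br-Q\br^+}_Y\le\chi\nu\bigl(\norm{Q\br}_Y-\norm{Q\br^+}_Y\bigr).
\]
Since $\nu>0$ whenever $p>0$, we get $p\le\chi(\norm{Q\br}_Y-\norm{Q\br^+}_Y)$. Together with $\norm{K\bh}_Y\le\norm\br_Y$ and joint coercivity, this proves \eqref{eq:fixedN}. If $\br\perp K\bone$, then $\bh\in X_0$, and \eqref{eq:poincare} gives \eqref{eq:length}.
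\end{proof}

\begin{lemma}\label{lem:closed}
Fix $N$. Let $\bu_j\in T_{\alpha_j,\bz_j}(\by_j)$, with arbitrary $\alpha_j>0$, $\bz_j$ and $\by_j$, and suppose that $K\bu_j\to\by$. Then $(\bu_j)$ is bounded. If also $\bz_j\to\bz$, its cluster points lie in $\F(\bz)$.
\end{lemma}

\begin{proof}
For $\bs\in\Ss$ put $\bs_j=\bs+K^\dagger(K\bu_j-\by)$. Then $\bs_j\to\bs$ and $K\bs_j=K\bu_j$, so minimality gives $\norm{\Delta_{\bz_j}\bu_j}_q\le\norm{\Delta_{\bz_j}\bs_j}_q$. The right side is bounded by Lemma~\ref{lem:graph}, and joint coercivity bounds $\bu_j$. As $\Delta_\bz$ is continuous in $\bz$, the inequality passes to the limit.
\end{proof}

\section{Iterated graph Laplacian regularization schemes}\label{sec:schemes}

We recall the schemes of \cite[Section~4]{source}. The parameters $\alpha_n>0$ and all a priori stopping indices are independent of $N$. For $q=1$ any minimizer may be selected. Write $\br_n^\delta=\by^\delta-K\bx_n^\delta$.

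The \emph{standard scheme} starts from $\bx_0^\delta$ and computes
\begin{equation}\label{eq:std}
\bx_n^\delta\in T_{\alpha_n,\bx_{n-1}^\delta}(\by^\delta),\qquad n\ge1 .
\end{equation}
The \emph{error-equation scheme} starts from a pair $(\bx_0^\delta,\bh_0^\delta)$ and computes
\begin{equation}\label{eq:err}
\bh_n^\delta\in T_{\alpha_n,\bh_{n-1}^\delta}(\br_{n-1}^\delta),\qquad \bx_n^\delta=\bx_{n-1}^\delta+\bh_n^\delta,\qquad n\ge1 .
\end{equation}
The \emph{mixed scheme} takes a fixed number $n_{\rm std}\ge1$ of steps \eqref{eq:std}. It then runs \eqref{eq:err} with the remaining parameters from $(\bx_{n_{\rm std}}^\delta,\bg_0^\delta)$, where $\bg_0^\delta$ is a given image.

Fix $\tau>1$. For $\delta>0$ the \emph{discrepancy principle} stops at
\begin{equation}\label{eq:dp}
n_*=n_*(\delta)\coloneqq\min\{n\ge1:\norm{\br_n^\delta}_Y\le\tau\delta\}.
\end{equation}
In the mixed scheme it is applied to the second phase.

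\section{Regularization properties of the standard scheme}\label{sec:standard}

Comparing $\bx\in T_{\alpha,\bz}(\by^\delta)$ with $\gt$, as in \cite{source}, gives $\norm{\Delta_\bz\bx}_q^q\le\varepsilon_N^q+\delta^2/\alpha$ and
\begin{equation}\label{eq:res}
\norm{K\bx-\by^\delta}_Y^2\le\delta^2+2\alpha\varepsilon_N^q .
\end{equation}
By joint coercivity, the iterates \eqref{eq:std} therefore satisfy
\begin{equation}\label{eq:errbound}
\norm{\bx_n^\delta-\gt}_2\le C_J\bigl(\norm{\br_n^\delta}_Y+\delta+2\varepsilon_N+(\delta^2/\alpha_n)^{1/q}\bigr).
\end{equation}

\subsection{The limit set}

Fix a positive sequence $\bar\alpha_n\to0$, and call parameters \emph{admissible} if $0<\alpha_n\le\bar\alpha_n$ for all $n$. Let $E_n^\delta$ be the set of all $n$-th iterates of \eqref{eq:std}, over all admissible parameters, initial images, data within distance $\delta$ of $\by$, and selections of minimizers.

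\begin{theorem}\label{thm:limit}
Assume Hypotheses~\ref{H1} and~\ref{H2}. Fix $N$ and $q\in[1,2]$. Then $\Ss_\infty\neq\emptyset$, and the following hold.
\begin{enumerate}[(i),leftmargin=*]
\item As $n\to\infty$ and $\delta\to0$, independently of each other,
\[
\sup_{\bx\in E_n^\delta}\dist_2(\bx,\Ss_\infty)\to0 .
\]
\item If $q>1$, then $\Ss_\infty\subseteq\overline{E_n^\delta}$ for all $n\ge1$ and $\delta\ge0$. Hence $E_n^\delta\to\Ss_\infty$ in Hausdorff distance.
\item For every fixed sequence $\alpha_n\to0$, the index \eqref{eq:dp} is finite and $\dist_2(\bx_{n_*}^\delta,\Ss_\infty)\to0$ as $\delta\downarrow0$.
\end{enumerate}
\end{theorem}

Rule \eqref{eq:apriori} forces $n(\delta)\to\infty$. Thus (i), with $\bar\alpha_n=\alpha_n$, contains the convergence statement of \cite[Theorem~5.2]{source}. Part (ii) concerns all admissible runs; a single run may visit only part of $\Ss_\infty$.

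\begin{proof}
(i) Take any admissible runs $(\bx_n^{(j)})_n$ with noise levels $\delta_j\to0$, and any $n_j\to\infty$. For each fixed $k\ge0$, \eqref{eq:res} gives $K\bx^{(j)}_{n_j-k}\to\by$. By Lemma~\ref{lem:closed} these iterates are bounded in $j$. Along a diagonal subsequence, $\bx^{(j)}_{n_j-k}\to\bu_k\in\Ss$ for every $k$. The same lemma gives $\bu_k\in\F(\bu_{k+1})$. Starting from $\bu_k\in\Ss_0$ and applying this relation $k$ times, we find $\bu_0\in\Ss_k$. Hence $\bu_0\in\Ss_\infty$. So every such sequence $(\bx^{(j)}_{n_j})$ has a subsequence converging to a point of $\Ss_\infty$. This proves nonemptiness and (i).

(ii) Let $\bu\in\Ss_\infty\subseteq\Ss_n$. Since $\F$ is single-valued, $\bu=\F^n(\bz)$ for some $\bz\in\Ss$. Run \eqref{eq:std} from $\bz$ with exact data and parameters $t\bar\alpha_k$, and let $t\downarrow0$. By \eqref{eq:res}, Lemma~\ref{lem:closed} and induction on $k$, the $k$-th iterate tends to $\F^k(\bz)$. Take $k=n$.

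(iii) Finiteness follows from \eqref{eq:res}. Let $\delta_j\downarrow0$. After passing to a subsequence, either $n_*(\delta_j)\to\infty$ and (i) applies, or $n_*(\delta_j)=n$ is constant. In the second case, let $\bu_j$ be the stopped iterate and $\bz_j$ its predecessor. Then $K\bu_j\to\by$, so $(\bu_j)$ is bounded, and \eqref{eq:opt} gives
\[
\alpha_n\norm{\Delta_{\bz_j}\bu_j}_q^q=\ip{\by^{\delta_j}-K\bu_j}{K\bu_j}_Y\to0 .
\]
By \eqref{eq:poincare} the component of $\bu_j$ in $X_0$ tends to zero. A subsequence therefore converges to a constant image $\bu\in\Ss$. Its penalty vanishes for every $\bz$, so joint coercivity gives $\F(\bz)=\{\bu\}$ for every $\bz$. Hence $\Ss_\infty=\{\bu\}$.
\end{proof}

\subsection{Convergence uniformly in the discretization}

\begin{theorem}\label{thm:uniform}
Assume Hypotheses~\ref{H1} and~\ref{H2}, and let $q\in[1,2]$ and $\alpha_n\to0$.
\begin{enumerate}[(i),leftmargin=*]
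\item If $\alpha_{n+1}\ge\rho\alpha_n$ for some $\rho>0$ and all $n$, then
\[
\norm{\bx_{n_*}^\delta-\gt}_2\le C(\delta+\varepsilon_N)\qquad(0<\delta\le1),
\]
where $C$ depends only on $C_J,q,\tau,\rho,\alpha_1$.
\item Suppose that $\varepsilon_N\to0$ as $N\to\infty$. If $n(\delta)$ satisfies \eqref{eq:apriori}, or is the index $n_*$ in the setting of (i), then
\[
\sup_N\dist_2(\bx_{n(\delta)}^\delta,\Ss_\infty)\to0\qquad(\delta\downarrow0).
\]
\item The condition $\varepsilon_N\to0$ holds if the ground truths are the cell averages of one $f\in L^2(\Omega)$ on uniform partitions of a rectangle $\Omega$ whose mesh size tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $n_*=1$, then $(\delta^2/\alpha_{n_*})^{1/q}\le\alpha_1^{-1/q}\delta$. Otherwise \eqref{eq:res} at step $n_*-1$ gives $(\tau^2-1)\delta^2<2\rho^{-1}\alpha_{n_*}\varepsilon_N^q$. Insert either bound in \eqref{eq:errbound}.

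(ii) By (i), or by \eqref{eq:res} and \eqref{eq:errbound}, we have $\norm{\bx_{n(\delta)}^\delta-\gt}_2\le C\varepsilon_N+o(1)$, where the last term is uniform in $N$. By \eqref{eq:Fball},
\[
\limsup_{\delta\downarrow0}\ \sup_{N\ge N_0}\dist_2(\bx_{n(\delta)}^\delta,\Ss_\infty)\le(C+2C_J)\sup_{N\ge N_0}\varepsilon_N .
\]
Theorem~\ref{thm:limit} covers the finitely many levels $N<N_0$. Let $N_0\to\infty$.

(iii) As a function of $f$, $\varepsilon_N$ is a seminorm bounded by $D|\Omega|^{-1/2}\norm f_{L^2}$. It tends to zero for uniformly continuous $f$, because $\varepsilon_N\le d_R\osc(\gt)$. Such $f$ are dense.
\end{proof}

\subsection{Single limits and rates}

Part (i) below adapts the null space argument of compressed sensing \cite{kashin}. Part (ii) combines the classical estimate under a source condition \cite{engl} with a contraction. For $q=2$ the map $\F$ is continuous, so it has a fixed point $\bx^\star$ by \eqref{eq:Fball} and Brouwer's theorem. Every fixed point satisfies $\Delta_{\bx^\star}^2\bx^\star\perp\ker K$, that is, $\Delta_{\bx^\star}^2\bx^\star=K^*\bw$ for some $\bw\in Y$.

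\begin{proposition}\label{prop:rates}
Assume Hypotheses~\ref{H1} and~\ref{H2}, and let $\alpha_n=\alpha_0\rho^n$ with $0<\alpha_0\le1$ and $0<\rho<1$.
\begin{enumerate}[(i),leftmargin=*]
\item Let $q=1$, and let $I$ be the set of pixels that have a neighbor with a different value of $\gt$. If $2DC_J\sqrt{|I|/N}\le\theta<1$, then $\Ss_\infty=\{\gt\}$ and $\norm{\bx_{n_*}^\delta-\gt}_2\le C\delta$ for $0<\delta\le1$. Here $C$ depends only on $C_J,\theta,\tau,\rho,\alpha_0$.
\item Let $q=2$ and let $\bx^\star,\bw$ be as above. If $\theta\coloneqq4C_J^2D^2\osc(\bx^\star)/\sigma<\sqrt\rho$, then $\Ss_\infty=\{\bx^\star\}$ and
\[
\norm{\bx_n^\delta-\bx^\star}_2\le\theta^n\norm{\bx_0^\delta-\bx^\star}_2+\frac{\sqrt2\,C_J}{1-\theta/\sqrt\rho}\Bigl(\frac\delta{\sqrt{\alpha_n}}+\sqrt{\alpha_n}\norm\bw_Y\Bigr).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\bx,\bz\in X$, $\be=\bx-\gt$ and $\bv=\Delta_\bz\be$. Let $\bv_I$ equal $\bv$ on $I$ and zero elsewhere. Cauchy--Schwarz, Lemma~\ref{lem:graph} and joint coercivity give $2\norm{\bv_I}_1\le\theta(\norm{K\be}_Y+\norm\bv_1)$. Since $\Delta_\bz\gt$ vanishes outside $I$,
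\[
\norm{\Delta_\bz\bx}_1-\norm{\Delta_\bz\gt}_1\ge\norm\bv_1-2\norm{\bv_I}_1\ge(1-\theta)\norm\bv_1-\theta\norm{K\be}_Y .
\]
For $\bx\in\F(\bz)$ this forces $\bv=0$, and so $\bx=\gt$. For $\bx=\bx_n^\delta$ and $\bz=\bx_{n-1}^\delta$, minimality bounds the left side by $(\delta^2-\norm{\br_n^\delta}_Y^2)/(2\alpha_n)$. Thus
\[
0\le(1-\theta)\norm\bv_1\le\bigl(\norm{\br_n^\delta}_Y+\delta\bigr)\Bigl(\theta+\frac{\delta-\norm{\br_n^\delta}_Y}{2\alpha_n}\Bigr).
\]
It follows that $\norm{\br_n^\delta}_Y\le\delta+2\alpha_n$ for all $n\ge1$, and hence $\delta/\alpha_{n_*}\le\max\{1/\alpha_1,\,2/(\rho(\tau-1))\}$. At $n=n_*$ the last display gives $\norm\bv_1\le C\delta$, and joint coercivity concludes.

(ii) Let $\alpha\le1$ and $\be=T_{\alpha,\bz}(\by^\delta)-\bx^\star$. The normal equation reads
\[
(\alpha^{-1}K^*K+\Delta_\bz^2)\be=K^*\bigl(\alpha^{-1}(\by^\delta-\by)-\bw\bigr)-(\Delta_\bz^2-\Delta_{\bx^\star}^2)\bx^\star .
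\]
Put $E^2=\alpha^{-1}\norm{K\be}_Y^2+\norm{\Delta_\bz\be}_2^2$, so that $\norm\be_2\le\sqrt2C_JE$ and $\norm{K\be}_Y\le\sqrt\alpha E$. Testing with $\be$ and using Lemma~\ref{lem:graph}, we obtain
\[
\norm\be_2\le\sqrt2C_J\bigl(\delta/\sqrt\alpha+\sqrt\alpha\norm\bw_Y\bigr)+\theta\norm{\bz-\bx^\star}_2 .
\]
The first term at step $k\le n$ is at most $\rho^{-(n-k)/2}$ times its value at step $n$, so iterating gives the estimate. With $\delta=0$ and $\alpha\downarrow0$, Lemma~\ref{lem:closed} gives $\norm{\F(\bz)-\bx^\star}_2\le\theta\norm{\bz-\bx^\star}_2$. Since $\Ss_1$ is bounded, $\Ss_\infty=\{\bx^\star\}$.
\end{proof}

\section{Regularization properties of the error-equation and mixed schemes}\label{sec:error}

\subsection{Convergence for noisy data}

The condition $\inf_n\alpha_n=0$ used below follows from \eqref{eq:apriori}. An \emph{exact run} is a run of \eqref{eq:err} with data $\by$; we write it without superscripts.

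\begin{theorem}\label{thm:error}
Assume Hypotheses~\ref{H1} and~\ref{H2}. Fix $N$ and $q\in[1,2]$, and let $\inf_n\alpha_n=0$. Then every exact run converges to a point of $\Ss$, and the index \eqref{eq:dp} is finite. Let $m(\delta)\ge1$ be either this index or any index with $m(\delta)\to\infty$ as $\delta\downarrow0$.
\begin{enumerate}[(i),leftmargin=*]
\item If $(\bx_0^\delta)_{\delta\le1}$ is bounded, then $\sup_{\delta\le1}\sup_n\norm{\bx_n^\delta}_2<\infty$ and $\dist_2(\bx_{m(\delta)}^\delta,\Ss)\to0$.
\item If $(\bx_0^\delta,\bh_0^\delta)\to(\bx_0,\bh_0)$, then every cluster point of $\bx_{m(\delta)}^\delta$ as $\delta\downarrow0$ is the limit of an exact run from $(\bx_0,\bh_0)$. For $q>1$ that run is unique, and $\bx_{m(\delta)}^\delta$ converges to its limit $\bx_\infty$.
\item If $q=2$, there is $C$, independent of $\delta,\by^\delta,\bx_0^\delta,\bh_0^\delta$, such that
\[
\norm{\bx_{n_*}^\delta-\bx_\infty}_2\le C\bigl(\delta+\norm{\bx_0^\delta-\bx_0}_2+\norm{\bh_0^\delta-\bh_0}_2\bigr).
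\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\xi_n^\delta=\norm{Q\br_n^\delta}_Y$. This sequence is nonincreasing, and $\br_n^\delta\perp K\bone$ for $n\ge1$. By \eqref{eq:fixedN} and \eqref{eq:length},
\begin{equation}\label{eq:tail}
\xi_n^\delta\le\chi^q(\xi_0^\delta)^{q-1}\min_{1\le k\le n}\alpha_k,\qquad \sum_{k>n}\norm{\bh_k^\delta}_2\le L\xi_n^\delta\qquad(n\ge1).
\end{equation}
Hence $\xi_n^\delta\to0$, and each run has a limit $\bx_\infty^\delta$. Furthermore,
\[
\norm{\br_n^\delta}_Y^2\le(\xi_n^\delta)^2+\delta^2,\qquad \dist_2(\bx_n^\delta,\Ss)\le\norm{K^\dagger}(\xi_n^\delta+\delta).
\]
This proves the two opening claims.

(i) The initial residuals are bounded. So \eqref{eq:fixedN} bounds $\bh_1^\delta$, and \eqref{eq:tail} bounds the sum of the later corrections. Under either stopping rule $\xi_{m(\delta)}^\delta\to0$.

(ii) Suppose that $\bx_{m(\delta_j)}^{\delta_j}\to\bar\bx$ with $\delta_j\downarrow0$. By \eqref{eq:tail}, also $\bx_\infty^{\delta_j}\to\bar\bx$. One-step stability and a diagonal argument give a subsequence along which $(\bx_k^{\delta_j},\bh_k^{\delta_j})\to(\bx_k,\bh_k)$ for every $k$, and the limits form an exact run. Passing to the limit in $\norm{\bx_\infty^{\delta_j}-\bx_k^{\delta_j}}_2\le L\xi_k^{\delta_j}$ gives $\norm{\bar\bx-\bx_k}_2\le L\xi_k$, which tends to zero. For $q>1$ the stopped iterates are thus bounded and have only one cluster point.

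(iii) For $q=2$ the maps $T_n=T_{\alpha_n,\bh_{n-1}}$ and $T_n^\delta=T_{\alpha_n,\bh_{n-1}^\delta}$ are linear, and they are unchanged when composed with $Q$. Put $\bd_n=\bh_n^\delta-\bh_n$ and $\bs_n=Q(\br_n^\delta-\br_n)$. Then
\[
\bd_n=T_n^\delta\bs_{n-1}+\bv_n,\qquad \bs_n=\bs_{n-1}-K\bd_n,\qquad \bv_n\coloneqq(T_n^\delta-T_n)\br_{n-1}.
\]
Subtracting normal equations gives
\[
\bigl(K^*K+\alpha_n\Delta_{\bh_{n-1}^\delta}^2\bigr)\bv_n=\alpha_n\bigl(\Delta_{\bh_{n-1}}^2-\Delta_{\bh_{n-1}^\delta}^2\bigr)\bh_n .
\]
Testing with $\bone$ shows that $\bv_n\in X_0$. Testing with $\bv_n$ and using \eqref{eq:poincare} and Lemma~\ref{lem:graph}, we find
\begin{equation}\label{eq:v}
\norm{\bv_n}_2\le2C_P^2D^2\sigma^{-1}\osc(\bh_n)\norm{\bd_{n-1}}_2\le C\norm{\bh_n}_2\norm{\bd_{n-1}}_2 .
\end{equation}
For $n\ge2$ we have $\bs_{n-1}\perp K\bone$, and \eqref{eq:length} gives $\norm{T_n^\delta\bs_{n-1}}_2\le L(\norm{\bs_{n-1}}_Y-\norm{\bs_n+K\bv_n}_Y)$. Therefore
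\[
\norm{\bd_n}_2+L\norm{\bs_n}_Y\le L\norm{\bs_{n-1}}_Y+(1+LM_K)\norm{\bv_n}_2 .
\]
So $W_n\coloneqq\sum_{k=0}^n\norm{\bd_k}_2+L\norm{\bs_n}_Y$ satisfies $W_n\le(1+C\norm{\bh_n}_2)W_{n-1}$ for $n\ge2$. Since $\sum_n\norm{\bh_n}_2<\infty$, we get $\sup_nW_n\le CW_1$. By \eqref{eq:fixedN} and \eqref{eq:v}, $W_1\le C(\norm{\bs_0}_Y+\norm{\bd_0}_2)$, and $\norm{\bs_0}_Y\le\delta+M_K\norm{\bx_0^\delta-\bx_0}_2$. Finally,
\[
\norm{\bx_\infty^\delta-\bx_\infty}_2\le\norm{\bx_0^\delta-\bx_0}_2+\sup_nW_n,\qquad \norm{\bx_{n_*}^\delta-\bx_\infty^\delta}_2\le L\tau\delta .\qedhere
\]
\end{proof}

\subsection{Dimension-free estimates}

The preceding proof uses $\norm{K^\dagger}$. The next result does not, and it still makes no assumption on the iterates.

\begin{theorem}\label{thm:free}
Assume Hypotheses~\ref{H1} and~\ref{H2}. Let $q\in[1,2]$, $\delta\ge0$ and $A\coloneqq\sum_{n\ge1}\alpha_n<\infty$. Put
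\[
\kappa=1-\frac1\tau,\qquad \gamma=\frac{C_JD(3+2\sqrt{2A})}\kappa,\qquad M=\norm{\bx_0^\delta-\gt}_2+C_J\bigl(A+3\norm{\br_0^\delta}_Y\bigr).
\]
For every $n\ge1$ with $\norm{\br_n^\delta}_Y>\tau\delta$, the iterates \eqref{eq:err} satisfy
\begin{align}
\norm{\bx_n^\delta-\gt}_2&\le M\bigl(\norm{\br_0^\delta}_Y/\norm{\br_n^\delta}_Y\bigr)^\gamma,\label{eq:growth}\\
\norm{\br_n^\delta}_Y^{2+q\gamma}&\le\kappa^{-1}(DM)^q\norm{\br_0^\delta}_Y^{q\gamma}\,\alpha_n .\label{eq:decay}
\end{align}
In particular, for geometric parameters and initial images bounded independently of $N$ and $\delta$, the discrepancy principle stops after $O(\log(1/\delta))$ steps as $\delta\downarrow0$, uniformly in $N$.
\end{theorem}

\begin{proof}
Omit the superscript $\delta$ on the iterates. Put $\be_k=\gt-\bx_k$, $a_k=\norm{\be_k}_2$ and $\beta_k=\norm{\br_k}_Y$. By \eqref{eq:energy}, $\beta_0\ge\dots\ge\beta_n>\tau\delta$. Fix $1\le k\le n$, let $p,\nu$ be the quantities of Lemma~\ref{lem:opt} for step $k$, and set
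\[
E=Da_{k-1},\qquad \ell=\log(\beta_{k-1}^2/\beta_k^2),\qquad s=E\ell/\kappa .
\]
Take the inner product of $\br_k=K\be_{k-1}-K\bh_k+(\by^\delta-\by)$ with $\br_k$. By \eqref{eq:opt} and $\delta<\beta_k/\tau$,
\begin{equation}\label{eq:key}
0<\kappa\beta_k^2\le\nu(E-p).
\end{equation}
Thus $p<E$ and $\nu\ge\kappa\beta_k^2/E$. By \eqref{eq:energy}, $e^\ell\ge1+2\kappa p/E$. Since $\log(1+2t)\ge t$ on $[0,1]$, we obtain $p\le s$.

Next we bound $K\bh_k$. If $\ell\ge1$, then $\norm{K\bh_k}_Y\le\beta_{k-1}\le3(\beta_{k-1}-\beta_k)$. If $\ell<1$, then \eqref{eq:energy} and \eqref{eq:key} give
\[
\norm{K\bh_k}_Y^2\le(e^\ell-1)\beta_k^2\le2\ell\beta_k^2\le2\nu s\le2\alpha_ks^q\le2\alpha_k(s+s^2),
\]
so $\norm{K\bh_k}_Y\le\alpha_k+s/2+\sqrt{2A}\,s$. In both cases joint coercivity yields
\[
a_k\le a_{k-1}+\norm{\bh_k}_2\le(1+\gamma\ell/2)a_{k-1}+C_J\bigl(\alpha_k+3(\beta_{k-1}-\beta_k)\bigr).
\]
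As $1+\gamma\ell/2\le(\beta_{k-1}/\beta_k)^\gamma$, it follows that
\[
a_k\beta_k^\gamma\le a_{k-1}\beta_{k-1}^\gamma+C_J\beta_0^\gamma\bigl(\alpha_k+3(\beta_{k-1}-\beta_k)\bigr).
\]
Summation gives $a_k\beta_k^\gamma\le M\beta_0^\gamma$ for $0\le k\le n$, which includes \eqref{eq:growth}. At $k=n$, \eqref{eq:key} and $p<E$ give
\[
\kappa\beta_n^2\le\alpha_n(Da_{n-1})^q\le\alpha_n(DM)^q(\beta_0/\beta_n)^{q\gamma}.
\]
This is \eqref{eq:decay}. For the last assertion apply it with $n=n_*-1$, when $n_*\ge2$.
\end{proof}

\subsection{The mixed scheme}

\begin{corollary}\label{cor:mixed}
Under the same conditions on the parameters, Theorems~\ref{thm:error} and~\ref{thm:free} hold for the second phase of the mixed scheme. In Theorem~\ref{thm:error}(ii) and (iii), the initial data are $(\bx_0^\delta,\bg_0^\delta)$ and exact runs include the first phase. Theorem~\ref{thm:error}(i) and the bound on the number of steps need no assumption on the initial data.
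\end{corollary}

\begin{proof}
By \eqref{eq:res} and \eqref{eq:errbound}, $\bx_{n_{\rm std}}^\delta$ is bounded independently of $N$, $\delta\le1$ and $\bx_0^\delta$. For (ii), extend the diagonal argument over the first phase. For (iii), the derivation of \eqref{eq:v} applies to a standard step, with $\bx$ in place of $\bh$ and $\by$ in place of $\br_{n-1}$. With \eqref{eq:fixedN} it gives $\norm{\bx_n^\delta-\bx_n}_2\le C(\delta+\norm{\bx_{n-1}^\delta-\bx_{n-1}}_2)$ for $n\le n_{\rm std}$. Now apply the theorems from $(\bx_{n_{\rm std}}^\delta,\bg_0^\delta)$.
\end{proof}

\section{Examples}\label{sec:examples}

In this section $q=2$.

\subsection{Example 1: the standard scheme on four pixels}

Let $P$ be a row of four pixels, $R=1$, and $K\bu=(\bu(1),\bu(3)-\bu(2),\bu(4))\in\R^3$. Since $K\bone\ne0$, Hypothesis~\ref{H2} holds for this single problem \cite[Appendix~A]{source}. For $\by=(0,H,H+d)$ the solutions are $\bu_t=(0,t,t+H,H+d)$, $t\in\R$.

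\begin{proposition}\label{prop:four}
Let $\sigma,B_{\rm c}>0$ be arbitrary.
\begin{enumerate}[(i),leftmargin=*]
\item If $H=0$ and $0<d<\min\{\sigma,B_{\rm c}\}$, then $\Ss_{\rm gm}$ is a nondegenerate segment, whereas $\Ss_\infty=\{\bu_{d/2}\}$.
\item Let $d>B_{\rm c}$, $H=2d/(\omega_*(1-\omega_*))$ and $\bx_0^\delta=\bu_0$. Let $\alpha_n=\alpha_0\rho^n$ with $0<\rho<1$ and $\alpha_0$ sufficiently small, and let $n(\delta)=\max\{n:\alpha_n\ge\delta\}$. Then \eqref{eq:apriori} holds, but $\bx_{n(\delta)}^\delta$ has no limit as $\delta\downarrow0$, and none of its cluster points is a fixed point of $\F$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $w_1,w_2,w_3$ be the edge weights of $\bz\in X$, and put $(f_1,f_2,f_3)=(w_1t,w_2H,w_3(d-t))$. Then $2\norm{\Delta_\bz\bu_t}_2^2=f_1^2+f_2^2+f_3^2-f_1f_2-f_2f_3$. Minimizing in $t$ gives $\F(\bz)=\bu_{t(\bz)}$, where
\begin{equation}\label{eq:t}
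t(\bz)=\frac{2w_3^2d+w_2H(w_1-w_3)}{2(w_1^2+w_3^2)}.
\end{equation}

(i) The continuous map $\varphi(s)=t(\bu_s)$ sends $\R$ into $(0,d)$. On $[0,d]$ it equals $d/(1+e^{2d(d-2s)/\sigma^2})$, so there $0<\varphi'\le d^2/\sigma^2<1$. Its fixed point is $d/2$. Both claims follow.

(ii) The weights of $\bu_0$ are $(1,\omega_*,\omega_*)$ and those of $\bu_d$ are $(\omega_*,\omega_*,1)$. By \eqref{eq:t}, $\F(\bu_0)=\bu_d$ and $\F(\bu_d)=\bu_0$. Since $g'$ vanishes at $0$ and beyond the cap, the derivative of $\F$ vanishes at both points. Hence there are disjoint closed balls $U,U'$ of a common radius $r$ about $\bu_0,\bu_d$ such that $\F$ maps each into the ball of radius $r/2$ about the other center. By \eqref{eq:res}, Lemma~\ref{lem:closed} and compactness, $T_{\alpha,\bz}(\by^\delta)\to\F(\bz)$ uniformly on $U\cup U'$ as $\alpha,\delta\to0$. For small $\alpha_0$ and $\delta$ the iterates therefore alternate between $U$ and $U'$. The index $n(\delta)$ takes every large integer value, and $U\cup U'$ contains no fixed point.
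\end{proof}

\subsection{Example 2: growth of the error-equation iterates}

The condition $\omega_*<1/3$ below means $B_{\rm c}>\sigma\sqrt{\log3}$. It holds for $B_{\rm c}\ge1$ and all values of $\sigma$ used in \cite{source}. The operators are built for the purpose and are not blur or tomography operators.

\begin{theorem}\label{thm:blowup}
Let $q=2$, $R\ge1$ and $\omega_*<1/3$. There is $\lambda>1$ such that the following holds for $\alpha_n=\rho^n$ and every sufficiently small $\rho>0$. There are problems on square grids of side $k_0J$, $J=1,2,\dots$, that satisfy Hypotheses~\ref{H1} and~\ref{H2}, and initial data for which the exact run obeys
\begin{equation}\label{eq:blowup}
\dist_2(\bx_n,\Ss)\ge\kappa_1\frac{\lambda^n}J,\qquad \norm{\br_n}_Y=\kappa_2\frac{\lambda^n\sqrt{\alpha_n}}J\qquad(1\le n\le J).
\end{equation}
The constants $k_0,\kappa_1,\kappa_2>0$ are independent of $J$. The images $\bx_0-\gt$ and $\bh_0$ have values and support sizes bounded independently of $J$. The ground truths can be any images with $\norm\gt_2\le M_{\rm gt}$.
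\end{theorem}

We first prescribe the corrections, as a growing pattern of isolated spikes that travels across the image. We then choose $K$ so that they satisfy the normal equations. The pattern is designed to make a certain matrix symmetric and positive definite, which is what this choice requires.

\begin{proof}
\emph{Step 1: time profiles.} Put $\mu=\omega_*^2$. For a finitely supported real sequence $a=(a_k)_{k\in\Z}$ define
\[
w_k(a)=\begin{cases}\mu,&a_{k-1}\ne0,\\1,&a_{k-1}=0,\end{cases}\qquad B(a)_l=\sum_kw_k(a)a_ka_{k+l}\quad(l\in\Z).
\]
Let $Z$ be the space of sequences supported in $[-3,3]$, and let $\mathcal C$ be the set of finite sums of sequences $B(a)$ that lie in $Z$. Since $B(ta)=t^2B(a)$, this is a convex cone. Write $\iota_l$ for the unit sequence at $l$. Then $\iota_0=B(\iota_0)\in\mathcal C$.

Let $l\in\{1,2,3\}$ and $s,t,\epsilon\ne0$, and put $m_1=\mu$, $m_2=m_3=1$. Computing $B(s\iota_0+t\iota_l)$, and the mean of the two sequences $B(\pm\epsilon\iota_{-1}+s\iota_0+t\iota_l)$, shows that $\mathcal C$ contains
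\begin{gather}
(s^2+m_lt^2)\iota_0+st(\iota_l+m_l\iota_{-l}),\label{eq:U}\\
(\epsilon^2+\mu s^2+m_lt^2)\iota_0+st(\mu\iota_l+m_l\iota_{-l}).\label{eq:V}
\end{gather}
The two vectors multiplying $st$ are linearly independent, and $st$ can have either sign. So $C\iota_0\pm\iota_l\in\mathcal C$ for $0<|l|\le3$ and large $C$. Thus $\iota_0$ is an interior point of $\mathcal C$ in $Z$.

Take $l=2$. Add \eqref{eq:U} with $s=t=\omega_*$ to \eqref{eq:V} with $s=\omega_*^{-1/2}$, $t=-\omega_*^{1/2}$, and divide by $1-\mu$. This gives
\[
\Bigl(\frac{2\omega_*}{1-\omega_*}+\frac{\epsilon^2}{1-\mu}\Bigr)\iota_0-\iota_{-2}\in\mathcal C .
\]
Because $\omega_*<1/3$, we can fix $\lambda>1$ with $\lambda^{-2}>2\omega_*/(1-\omega_*)$. Then $\iota_0-\lambda^2\iota_{-2}$ is an element of $\mathcal C$ plus a positive multiple of $\iota_0$, so it is interior as well. Put $\theta=\rho\lambda^2$ and
\[
(c_{-2},c_{-1},c_0,c_1,c_2)=(1,1,8\sqrt\theta,\theta,\theta^2),\qquad b_l=\lambda^{-l}(c_{l-1}-c_l),
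\]
with $c_l=0$ for $|l|>2$. We have $b\in Z$, and $b\to\iota_0-\lambda^2\iota_{-2}$ as $\rho\to0$. For small $\rho$, therefore, $\theta<1$ and $b=\sum_iB(a^i)$ for finitely many profiles $a^i$. Fix them, and fix $H>0$ with $H|a_k^i|\ge B_{\rm c}$ whenever $a_k^i\ne0$. None of these choices involves $J$.

\emph{Step 2: the corrections.} Let $\mathcal I$ be the set of pairs $(i,j)$, $j\in\Z$, such that $a^i_{n-j}\ne0$ for some $0\le n\le J$. It has $O(J)$ elements. For a large fixed $k_0$ we can mark pixels $\pi(i,j)$, $(i,j)\in\mathcal I$, in the square of side $k_0J$, at mutual distances greater than $2R$ and each with $d_R$ neighbors. For $n\in\Z$ let $\bh_n$ vanish at unmarked pixels, and set
\[
\bh_n(\pi(i,j))=H\lambda^na^i_{n-j},\qquad \be_n=-\sum_{k\le n}\bh_k,\qquad \bx_n=\gt-\be_n .
\]
The sum is finite. The profiles have fixed finite supports, so only bounded $|j|$ and $|k|$ contribute to $\be_0$ and $\bh_0$. This proves the claim on the initial data.

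Let $1\le n\le J$, and let $\bm\phi$ be the indicator of $\pi(i,j)$. All neighbors of this pixel are unmarked, and the value of $\bh_{n-1}$ at it is zero or at least $B_{\rm c}$ in modulus. Hence $\Delta_{\bh_{n-1}}\bm\phi=w_{n-j}(a^i)^{1/2}\Delta_{\bm0}\bm\phi$. The images $\Delta_{\bm0}\bm\phi$ have disjoint supports and squared norm $(d_R^2+d_R)/N$. Put $\zeta=H^2(d_R^2+d_R)/N$ and $\bv_n=\Delta_{\bh_{n-1}}^2\bh_n$. For all $m\in\Z$,
\[
\ip{\bv_n}{\bh_m}=\zeta\lambda^{n+m}\sum_{(i,j)\in\mathcal I}w_{n-j}(a^i)a^i_{n-j}a^i_{m-j}=\zeta\lambda^{n+m}b_{m-n}=\zeta\lambda^{2n}(c_{m-n-1}-c_{m-n}).
\]
Summation in $m$ and Lemma~\ref{lem:graph} give
\begin{equation}\label{eq:ve}
\ip{\bv_n}{\be_m}=\zeta\lambda^{2n}c_{m-n},\qquad \norm{\bv_n}_2^2\le D^2\ip{\bv_n}{\bh_n}\le D^2\zeta\lambda^{2n}.
\end{equation}

\emph{Step 3: the operator.} Define the $J\times J$ matrix $\Gamma_{nm}=\alpha_n\ip{\bv_n}{\be_m}=\zeta\theta^nc_{m-n}$. The matrix with entries $\Gamma_{nm}/(\zeta\theta^{(n+m)/2})$ has $8\sqrt\theta$ on the diagonal, $\sqrt\theta$ on both first off-diagonals, $\theta$ on both second ones, and zeros elsewhere. So $\Gamma$ is symmetric, and diagonal dominance gives
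\begin{equation}\label{eq:Gamma}
\Gamma\succeq4\sqrt\theta\,\zeta\operatorname{diag}(\theta,\dots,\theta^J).
\end{equation}
Let $(G\bu)_n=\alpha_n\ip{\bv_n}\bu$ for $1\le n\le J$, and let $\Pi$ set the marked pixels to zero. With the Euclidean norm on $\R^J$, define
\[
Y=\R^J\times X,\qquad K\bu=(\Gamma^{-1/2}G\bu,\Pi\bu),\qquad \by=K\gt .
\]
For $1\le n\le J$, the vector $G\be_n$ is the $n$-th column of $\Gamma$, and $\Pi\be_n=0$. Since $\br_n=K\be_n$,
\[
K^*(\br_{n-1}-K\bh_n)=K^*K\be_n=G^*\Gamma^{-1}G\be_n=\alpha_n\bv_n=\alpha_n\Delta_{\bh_{n-1}}^2\bh_n .
\]
These are the normal equations of \eqref{eq:err}. We have $\norm{\br_n}_Y^2=\Gamma_{nn}=\zeta c_0\theta^n$. Also $\bv_n\perp\ker K$, so \eqref{eq:ve} gives
\[
\dist_2(\bx_n,\Ss)\ge\ip{\bv_n}{\be_n}/\norm{\bv_n}_2\ge c_0\sqrt\zeta\,\lambda^n/D .
\]
As $N=k_0^2J^2$, this is \eqref{eq:blowup}.

\emph{Step 4: Hypothesis~\ref{H2}.} By \eqref{eq:ve} and \eqref{eq:Gamma},
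\[
\norm{K\bu}_Y^2\le\norm\bu_2^2+\sum_{n=1}^J\frac{\alpha_n^2\ip{\bv_n}\bu^2}{4\sqrt\theta\,\zeta\theta^n}\le\Bigl(1+\frac{D^2}{4\sqrt\theta}\sum_{n\ge1}\rho^n\Bigr)\norm\bu_2^2 .
\]
Let $\bz$ be arbitrary and $\bu'=\bu-\Pi\bu$. At a marked pixel, $\Delta_\bz\bu'$ equals $\bu'$ times the sum of the adjacent weights. Hence
\[
\omega_*\norm{\bu'}_2\le\norm{\Delta_\bz\bu'}_2\le\norm{\Delta_\bz\bu}_2+D\norm{\Pi\bu}_2 .
\]
Since $\norm{\Pi\bu}_2\le\norm{K\bu}_Y$, joint coercivity holds with $C_J=1+D/\omega_*$. In particular minimizers are unique, so $(\bx_n,\bh_n)_{0\le n\le J}$ is the beginning of the exact run.
\end{proof}

\begin{corollary}
For this family and $\by^\delta=\by$ the following hold.
\begin{enumerate}[(i),leftmargin=*]
\item For every a priori index $m(\delta)\to\infty$, both $\sup_N\norm{\bx^\delta_{m(\delta)-1}}_2$ and $\sup_N\dist_2(\bx^\delta_{m(\delta)},\Ss)$ tend to infinity. In particular, the boundedness assumption of \cite[Theorem~6.2]{source} fails.
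\item There is $\gamma_0>0$ with $\sup_N\dist_2(\bx_{n_*}^\delta,\Ss)\ge\delta^{-\gamma_0}$ for all small $\delta$.
\item Neither \eqref{eq:growth} nor \eqref{eq:decay} holds with $\gamma=0$, even up to a factor independent of $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i) take $J=m(\delta)$ in \eqref{eq:blowup}, and use $\norm\bx_2\ge\dist_2(\bx,\Ss)-M_{\rm gt}$. For (ii) let $J$ be least with $\kappa_2\theta^{J/2}/J\le\tau\delta$. Then $J$ is of order $\log(1/\delta)$. For small $\delta$, the $J$-th problem has
\[
\norm{\br_{J-2}}_Y=\kappa_2\theta^{(J-2)/2}/J\ge\kappa_2\theta^{(J-1)/2}/(J-1)>\tau\delta .
\]
So $n_*\in\{J-1,J\}$, and \eqref{eq:blowup} applies. For (iii) take $\delta=0$ and $n=J\to\infty$; the quantity $M$ stays bounded.
\end{proof}

\section*{Conclusions}

Under the hypotheses of \cite{source}, the vanishing-noise limits of the standard scheme lie in the attractor of the graph update, and for $q>1$ every point of it is approached by admissible runs. At fixed discretization, the error-equation and mixed schemes converge without any assumption on their iterates. Under refinement the schemes differ. The suitably stopped standard scheme converges uniformly in $N$ for square integrable images. The error-equation scheme with summable parameters has at most polynomial error growth before the discrepancy index, and for $q=2$ such growth can occur. We have not determined the best exponent in \eqref{eq:growth}, nor whether growth occurs for blur or tomography operators.

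\end{document}
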